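# Leave-$p$-out over all histograms: how many observations should be left out?

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares leave-$p$-out cross-validation is studied when it may choose any partition of $[0,1]$ into intervals. There is no grid, no minimal bin width and no bound on the number of bins, so $p$ is the only protection against overfitting.

The selected histogram is consistent for all square-integrable densities if and only if $p/n\to1$ and $n-p\to\infty$. Write $n-p=n/(\kappa\log n)$. An oracle inequality valid for every square-integrable density holds when $\kappa$ exceeds an explicit constant $\kappa_c\approx1.116$, and fails below it.

The exact asymptotic risk is then computed for every nonconstant $C^1$ density. The best $\kappa$ is the same for all these densities, $\kappa^*\approx1.59$, and no data-driven choice of $p$ improves on it at first order.

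**Keywords:** Density estimation, leave-$p$-out, irregular histograms, random penalty, minimal penalty, oracle inequality.

## 1 Introduction

This paper asks whether cross-validation can choose a histogram with no restriction on the partition, and which test-set size it should then use. Earlier work is reviewed first.

### 1.1 Model selection

The risk of the best deterministic partition for a smooth density was computed by Kogure (1987). Most guarantees for data-driven irregular histograms concern the Hellinger loss (Baraud and Birgé, 2009; Rozenholc et al., 2010; Simensen et al., 2025).

The $L^2$-loss is harder, because the variance of a bin depends on its height. Birgé (2014, Section 2.1) explains why the available practical methods do not cover arbitrary partitions together with arbitrary square-integrable densities. His own solution is not constructive. For wavelet thresholding, Reynaud-Bouret et al. (2011) obtain an oracle inequality with a logarithmic factor and no boundedness assumption.

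In regression, logarithmic penalties for selecting step functions go back to Yao (1988). Birgé and Massart (2007) study minimal penalties, and Boysen et al. (2009) give rates for smooth signals.

### 1.2 Cross-validation

Least-squares cross-validation for histograms is due to Rudemo (1982). Celisse and Robin (2008) give a closed form for leave-$p$-out (Lpo). Celisse (2009) extends it to projection estimators and reads it as a random penalty that grows with $p$. His oracle inequalities require polynomially many models and, for histograms, bin widths at least of order $(\log n)^2/n$. He notes that $n-p\approx n/(2\log n)$ gives a penalty of the order of BIC, and asks how large $p$ must be to prevent overfitting in large polynomial collections.

Celisse (2014) and Arlot and Lerasle (2016) prove sharper inequalities, again under restrictions on the number of models. In that setting every $p=o(n)$ is optimal at first order. The opposite regime, $p/n\to1$, was proposed by Shao (1993) for identifying a true linear model.

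### 1.3 Main contributions

All restrictions on the partition are removed here. Three results are proved.

1. Shao's condition, $p/n\to1$ and $n-p\to\infty$, is necessary and sufficient for consistency of the *estimator*.
2. Lpo satisfies an oracle inequality over all partitions and all square-integrable densities, above a sharp threshold on $p$.
3. For smooth densities, the asymptotic risk and the optimal $p$ are found, constants included.

Section 2 describes the procedure. Section 3 gives the first two results and Section 4 the third. A discussion follows in Section 5, and Section 6 contains the proofs.

## 2 Leave-$p$-out over all partitions

### 2.1 Statistical framework

The observations $X_1,\dots,X_n$ are independent, with law $P$ and density $s\in L^2([0,1])$. Their empirical measure is $P_n$, and $\nu_n=P_n-P$. For an interval $I$ of length $|I|>0$, set
$$N_I=nP_n(I),\qquad \mu_I=nP(I),\qquad \widehat s_I=\frac{P_n(I)}{|I|},\qquad s_I=\frac{P(I)}{|I|}.$$

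Let $\mathcal M$ be the set of all finite partitions of $[0,1]$ into intervals of positive length. A breakpoint may belong to either adjacent cell. For $m\in\mathcal M$, the functions $\widehat s_m$ and $s_m$ equal $\widehat s_I$ and $s_I$ on each cell $I$. Finally, set
$$\widehat V(m)=\sum_{I\in m}\widehat s_I,\qquad V_m=\sum_{I\in m}s_I .$$

### 2.2 Random penalty

For $1\le p\le n-1$, the Lpo risk estimator is (Celisse, 2009, Corollary 3.1)
$$\widehat R_p(m)=\frac{n-p+1}{n(n-1)(n-p)}\sum_{I\in m}\frac{N_I(a-N_I)}{|I|},\qquad a=a_{n,p}=1+\frac{n-1}{n-p+1}.$$
Minimizing it is the same as minimizing
$$\mathrm{crit}_a(m)=\frac1{n^2}\sum_{I\in m}\frac{N_I(a-N_I)}{|I|}=-\|\widehat s_m\|^2+\frac an\widehat V(m).\tag{1}$$

**Proposition 2.1.** *Almost surely, for every $a>1$, $\mathrm{crit}_a$ has a minimizer $\widehat m(a)$ over $\mathcal M$ with two properties. Its interior breakpoints are observations, and no two adjacent cells both contain at most $a$ observations. Moreover, $\|\widehat s_{\widehat m(a)}\|$ is nonincreasing in $a$.*

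The Lpo histogram is $\widetilde s_p=\widehat s_{\widehat m}$, where $\widehat m=\widehat m(a_{n,p})$. Since (1) is additive over cells, dynamic programming computes it in $O(n^2)$ operations.

### 2.3 The price of a cut

For $x\ge0$, define
$$h(x)=x\log x-x+1,\qquad g(x)=\frac{(x-1)^2}{h(x)},$$
with $g(0)=1$ and $g(1)=2$. For $b>0$, set
$$\Psi(b)=\min_{x\ge0}\{b(1+x)-g(x)\},\qquad \kappa_c=\max_{x\ge0}\frac{g(x)}{1+x}.\tag{2}$$

The following heuristic, which is not used in the proofs, explains these definitions. Take $a=\kappa\log n$, and measure the criterion in units of $s\log n/n$. Among $n^\tau$ positions, one can find an interval with $\mu_I=\tau\log n/h(x)$ and $N_I\approx x\mu_I$. Making it a cell gains $\tau g(x)$. It costs $\kappa x$ for the new cell and $\kappa$ for splitting the surrounding one. The net price of a well-placed cut is therefore $\tau\Psi(\kappa/\tau)$. A flat density offers $\tau=1$. A smooth one needs about $n^{1/3}$ cuts, which leaves $\tau=2/3$ for each.

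**Lemma 2.2.** *The function $g$ is increasing and strictly concave. The minimum in (2) is attained at the unique $\xi=\xi(b)$ with $g'(\xi)=b$, and $\xi\in(0,1)$ for $b\ge\kappa_c$. Furthermore $\Psi'=1+\xi$, and $\Psi(b)>0$ if and only if $b>\kappa_c$. The function*
$$K(\kappa)=\frac{\Psi(b)+2g(\xi(b))}{3\,(4\Psi(b))^{1/3}},\qquad b=\frac{3\kappa}2,\quad \kappa>\frac23\kappa_c,\tag{3}$$
*has a unique minimizer $\kappa^*$.*

Numerically, $\kappa_c\approx1.116$, $\xi(\kappa_c)\approx0.223$ and $\kappa^*\approx1.59$. Because $\xi<1$, the intervals that matter are dips in the data rather than spikes.

## 3 Model selection

### 3.1 Consistency

**Theorem 3.1.** *Let $p=p_n$. Then $\|s-\widetilde s_p\|\to0$ in probability for every density $s\in L^2([0,1])$ if and only if $p/n\to1$ and $n-p\to\infty$.*

### 3.2 Oracle inequality

**Theorem 3.2.** *(i) Let $\kappa>\kappa_c$. There are $C$ and $n_0$, depending only on $\kappa$, such that for $n\ge n_0$, every $p$ with $1\le n-p\le n/(\kappa\log n)$, and every density $s\in L^2([0,1])$,*
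$$\mathbb E\|s-\widetilde s_p\|^2\le C\inf_{m\in\mathcal M}\Big\{\|s-s_m\|^2+\frac{V_m}{n-p}\Big\}.\tag{4}$$

*(ii) Let $0<\kappa<\kappa_c$, $\kappa/\kappa_c<\tau<1$ and $s=1$. With probability tending to one, $\|s-\widetilde s_p\|^2\ge n^{-\tau}$ for all $p$ with $n-p\ge n/(\kappa\log n)$.*

Remarks:

- In (ii), the infimum in (4) is $O(\log n/n)$. So (4) fails by a power of $n$.
- The term in braces is the risk of $\widehat s_m$ trained on $n-p$ observations, plus $\|s_m\|^2/(n-p)$.
- At the uniform density, the BIC weight corresponds to $\kappa=1$, which is too small. The value $\kappa=2$ mentioned by Celisse (2009) is large enough.
- Take $n-p=\lfloor n/(\kappa\log n)\rfloor$ with $\kappa>\kappa_c$. Regular partitions in (4) give the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$ on Hölder balls with $\alpha\le1$. The breakpoints $(j/D)^4$ give $(\log n/n)^{2/3}$ for the unbounded densities $s(y)\propto y^{-\beta}$ with $0<\beta<1/4$.

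## 4 Optimal choice of $p$

Set $A(s)=\int_0^1|ss'|^{2/3}$. Extend $K$ by $K(\kappa)=+\infty$ for $\kappa\le\frac23\kappa_c$ and for $\kappa=+\infty$.

**Theorem 4.1.** *Let $s$ be a nonconstant density in $C^1([0,1])$, and assume that $n/((n-p)\log n)\to\kappa\in[0,+\infty]$. Then*
$$\Big(\frac n{\log n}\Big)^{2/3}\|s-\widetilde s_p\|^2\longrightarrow K(\kappa)\,A(s)$$
*in probability, and the expectation has the same limit. When this limit is finite, the two terms in the numerator of (3) give the contributions of $\|s-s_{\widehat m}\|^2$ and $\|s_{\widehat m}-\widetilde s_p\|^2$, respectively.*

**Corollary 4.2.** *For such a density, $\mathbb E\|s-\widetilde s_p\|^2\sim\min_q\mathbb E\|s-\widetilde s_q\|^2$ if and only if*
$$n-p\sim\frac n{\kappa^*\log n}.$$
*In that case $\|s-\widetilde s_p\|^2/\min_{1\le q\le n-1}\|s-\widetilde s_q\|^2\to1$ in probability.*

Some rounded values of $K$ are as follows.

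| $\kappa$ | $\le0.74$ | $1$ | $1.59$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $K(\kappa)$ | $\infty$ | $0.784$ | $0.663$ | $0.679$ | $0.763$ |

Remarks:

- The best deterministic partition has risk $(3/4)^{2/3}A(s)n^{-2/3}$ at first order (Kogure, 1987). No choice of $p$ removes the factor $(\log n)^{2/3}$.
- If Lpo selected the oracle partition for $n-p$ observations, the estimation error after refitting on all $n$ would be negligible. At $\kappa^*$ it is about 61% of the loss.

## 5 Conclusion

### 5.1 Summary of main contributions

The size of the test set can replace every restriction on the partitions, at the price of a logarithmic factor. Consistency requires a vanishing training fraction, and the oracle inequality requires a fraction below $1/(\kappa_c\log n)$ at first order. The best fraction for smooth densities is $1/(\kappa^*\log n)$.

### 5.2 Discussion

The optimal $p$ lies strictly beyond the point where overfitting stops. The reason is that the penalty charges a cell in proportion to its height. A nearly empty cell is almost free, so it pays to place one at every cut, and each of them adds to the loss.

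The limits are approached on a logarithmic scale, and nothing is claimed for moderate $n$. The constants in (4) are not explicit, and its boundary case $\kappa=\kappa_c$ is left open.

## 6 Proofs

### 6.1 Results of Section 2

**Proof of Proposition 2.1.** Assume the observations are distinct. Call a cell heavy if $N_I>a$, and light otherwise.

The function $f(N)=N(a-N)$ is subadditive, and nonnegative on $[0,a]$. Hence merging two adjacent light cells does not increase (1). Once no such pair remains, move the breakpoints one at a time without changing the counts.

Between a heavy and a light cell, shrinking the heavy one decreases (1). Between two heavy cells, (1) is concave in the breakpoint. In both cases the breakpoint can be moved to an observation. Heavy cells contain at least two observations, so all lengths stay positive. Only finitely many candidates remain.

For $a<a'$, adding the two optimality inequalities gives $\widehat V(\widehat m(a))\ge\widehat V(\widehat m(a'))$. Optimality at $a$ then gives the inequality between the norms. ∎

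**Proof of Lemma 2.2.** By Taylor's formula,
$$\frac1{g(x)}=\int_0^1\frac{1-t}{1-t+tx}\,dt,$$
which is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function (Schilling et al., 2012, Theorem 7.3). So $g'$ is completely monotone, and in particular log-convex.

Also $g'(0+)=\infty$, $g'(1)=2/3$, $g'(\infty)=0$ and $\kappa_c\ge1$. This gives $g''<0$ and every claim but the last.

The function $K$ tends to infinity at both ends of its range. Parametrize it by $x=\xi(b)$, and put $\rho=(1+x)g'/g$. Then $\rho>1$ on this range, and a critical point satisfies
$$\frac{-g''}{g'}\cdot\frac{(1+x)(\rho-2)}{\rho-1}=3 .$$
Since $g''<0$, we have $(1+x)\rho'<\rho-\rho^2$. The second factor therefore has derivative less than $-2/(\rho-1)$. The first factor is positive and nonincreasing, by log-convexity. So there is at most one solution. ∎

### 6.2 Preliminaries

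**Notation.** Write $L=\log n$, and
$$x_I=\frac{N_I}{\mu_I},\qquad e_I=\frac{(N_I-\mu_I)^2}{\mu_IL}.$$
Then
$$\widehat s_I=s_Ix_I,\qquad(\widehat s_I-s_I)^2|I|=\frac Ln\,s_Ie_I.$$
Almost surely, every interval of positive length with $\mu_I=0$ is empty. For these, set $x_I=e_I=0$.

Fix $\eta\in(0,1/100]$, and put $T=1/\eta$, $\delta=24\eta$ and
$$u_I=\frac1L\max_{|t|\le T}\{tN_I-(e^t-1)\mu_I\}\ge0 .$$
If $e^{-T}\le x_I\le e^T$, then $u_I=\mu_Ih(x_I)/L$ and $e_I=g(x_I)u_I$. The following terms are used throughout.

- An interval is *long* if $\mu_I\ge L^2$, and *short* otherwise.
- An interval is *tiny* if $\max(N_I,\mu_I)\le\delta L$. The symbol $\sum^*$ denotes a sum over non-tiny intervals.
- A *string* is a finite sequence of disjoint intervals, each adjacent to the next.
- A *chain* is a string in which only the first and last intervals may be long.
- A string is *admissible* if no two adjacent intervals both have $N_I\le L/2$.

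By Proposition 2.1, $\widehat m(a)$ is admissible when $a\ge L/2$.

**Outline of the strategy.** Lemma 6.1 shows that a whole chain can deviate no more than a single interval. Lemma 6.2 turns this into a lower bound on the price of a cut. Lemma 6.3 produces cuts that attain this price, and Lemma 6.4 handles exceptional events.

The geometric grid of lengths used below is standard for scan statistics (see Rivera and Walther, 2013). Lemma 6.3 is the lower-bound argument of the Erdős–Rényi (1970) law.

**Lemma 6.1.** *Let $R_\tau=9+2n^{1-\tau}/L$. For $n\ge n_0(\eta)$, there is an event $\Omega(\eta)$ of probability at least $1-4n^{-9}$ on which two statements hold. First, with $C$ absolute, every interval satisfies*
$$|N_I-\mu_I|\le C(\sqrt{\mu_IL}+L).\tag{5}$$
*Second, for $\tau\in\{2/3,1\}$, any $q$ disjoint chains with $k$ intervals in total satisfy*
$$\sum u_I\le\tau q+\eta k+R_\tau.\tag{6}$$

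*Proof.* Map $[0,1]$ to $[0,n]$ by $y\mapsto nP([0,y])$. The observations become uniform, and $\mu_I$ becomes a length.

By Chernoff's bound, outside an event of probability $2n^{-9}$, all intervals with integer endpoints satisfy $\mu_Ih(x_I)\le11L$. Each unit interval then holds $O(L/\log L)$ observations. Inequality (5) follows from $h(x)\ge(x-1)^2/(2\max(1,x))$.

On this event, encode the chains in three steps. Each step changes each $u_I$ by $o(1)$, uniformly.

1. Round all endpoints down to integers. This changes $\mu_I$ by at most $1$ and $N_I$ by $o(L)$.
2. If $\mu_I>L^2+1$, shorten $I$ from the outer end of its chain to a length $\lfloor(1+1/L)^j\rfloor$, removing at most $\mu_I/L+1$. By (5), the bounded quantity $z=(N_I-\mu_I)/\sqrt{\mu_IL}$ changes by $O(L^{-1/2})$. Both before and after, $u_I=z^2/2+o(1)$.
3. If the maximizing $t$ is interior, round it towards zero to a multiple $t_I$ of $\mu_I^{-1/2}$. By Taylor's formula, this loses at most $e^T/(2L)$. By (5), $|t_I|\sqrt{\mu_I}\le2TL$. Otherwise keep $t_I=\pm T$, or take $t_I=0$ if $\mu_I=0$.

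A coded chain consists of an integer left endpoint and one pair $(\mu_I,t_I)$ per interval. For large $n$, there are at most $L^4$ possible pairs.

Give a coded chain with $j$ intervals the weight $w=n^{-\tau-\eta j/2}$. For large $n$, these weights sum to at most $n^{1-\tau}$. The products of weights, summed over all finite multisets of coded chains, therefore total
$$\prod(1-w)^{-1}\le\exp(2n^{1-\tau}).$$

For a fixed family of disjoint coded intervals, let $S=\sum\{t_IN_I-(e^{t_I}-1)\mu_I\}$ and $v=\sum(e^{t_I}-1)\mu_I$. Then $\mathbb Ee^S=(1+v/n)^ne^{-v}\le1$. By Markov's inequality and a union bound, outside an event of probability $n^{-9}$ for each $\tau$, all coded families satisfy
$$S/L\le\tau q+\eta k/2+R_\tau .$$
For large $n$, the coding errors total at most $\eta k/2$. ∎

Three consequences hold on $\Omega(\eta)$ for large $n$. All use the bound $u_I\le12$, which is (6) for a single interval.

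**(a)** If $N_I>L/2$, then $I$ is not tiny, and taking $t=-1$ gives $x_I\ge1/40$.

**(b)** Every non-tiny interval satisfies
$$x_I\le e^T,\qquad\mu_I\ge\delta e^{-T}L,\qquad e_I\le g(x_I)u_I+\eta.\tag{7}$$
Indeed, if $x_I>e^T$, taking $t=T$ gives $(T-1)N_I\le12L$, so $I$ is tiny. This proves the first two bounds. The third needs checking only when $x_I<e^{-T}$. Then $t=-1$ gives $\mu_I\le24L$, and $t=-T$ gives $\mu_Ih(x_I)/L\le u_I+24e^{-T}$. Since $g(x_I)\le2$, the bound follows.

**(c)** A long interval has $|x_I-1|\le\eta$ by (5). Hence $g(x_I)\le2+\eta$ and $e_I\le2u_I+13\eta$.

**Lemma 6.2.** *Let $b'>b>\kappa_c$. For all small enough $\eta$, there is $C=C(b,b',\eta)$ such that the following holds on $\Omega(\eta)$ for large $n$. For $\tau\in\{2/3,1\}$, every admissible string of $k$ intervals, $k_0$ of them long, satisfies*
$$\sum\nolimits^*e_I\le\tau b'\sum\nolimits^*x_I-\tau\Psi(b)k_0-3\delta k+CR_\tau.\tag{8}$$

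*Proof.* Put $\beta=b-\Psi(b)$. Then $g(x)\le bx+\beta$ for all $x$, and $x=0$ gives $\beta\ge1$. By (7), a short non-tiny interval satisfies
$$e_I\le b(\tau+\eta)x_I+\beta u_I+be^T(u_I-\tau-\eta)_++\eta .$$
By (c), a long interval satisfies
$$e_I\le\tau bx_I-\tau b+2\beta u_I+(13+b)\eta .$$

Apply (6) to the intervals with $u_I>\tau+\eta$, each taken as its own chain. This gives $\sum(u_I-\tau-\eta)_+\le R_\tau$.

Next, the long intervals divide the string into $k_0+1$ chains. Each long interval ends one chain and starts the next. The odd-numbered chains are disjoint, and so are the even-numbered ones. Two applications of (6) give
$$2\sum_{\rm long}u_I+\sum_{\rm short}u_I\le\tau(k_0+1)+2\eta k+2R_\tau .$$
Therefore, with $C_b$ depending only on $b$,
$$\sum\nolimits^*e_I+3\delta k\le\tau b\sum\nolimits^*x_I-\tau\Psi(b)k_0+C_b\,\eta\Big(k+\sum\nolimits^*x_I\Big)+CR_\tau .$$
Admissibility and (a) give $k\le1+80\sum^*x_I$. It suffices to take $81C_b\eta\le\frac23(b'-b)$. ∎

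**Lemma 6.3.** *Fix $x\in(0,1)$ and $0<\tau'<\tau<1$. Let $J$ be a deterministic interval with $\mu_J\ge n^\tau$. For large $n$, with probability at least $1-\exp(-n^{(\tau-\tau')/2})$, $J$ contains an interval $I$ with $x_I\le x$ and $e_I\ge\tau'g(x)$.*

*Proof.* Put $\mu=\tau'L/h(x)$, and choose $\lfloor n^\tau/\mu\rfloor$ disjoint subintervals with $\mu_I=\mu$. By Stirling's formula, each has $N_I\le x\mu$ with probability at least $n^{-\tau'-o(1)}$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So the probability that all of them exceed $x\mu$ is at most the product of the individual probabilities. Finally, $x_I\le x$ implies $e_I\ge(1-x)^2\mu/L=\tau'g(x)$. ∎

Such an interval is called a *dip*.

**Lemma 6.4.** *If $10\le a\le n$ and $\mathbb P(E)\le n^{-8}$, then $\mathbb E[\|s-\widehat s_{\widehat m(a)}\|^2\mathbf 1_E]\le7\|s\|^2/n$.*

*Proof.* The trivial partition shows that $\mathrm{crit}_a(\widehat m)\le0$. A cell with $N_I\le a/2$ contributes at least $\widehat s_I^2|I|$ to (1). Any other cell contributes at least $-\widehat s_I^2|I|$. Hence
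$$\|\widehat s_{\widehat m}\|^2\le2\sum_{N_I>a/2}\widehat s_I^2|I| .$$

Let $Z$ be the smallest $P$-mass of an interval containing six observations. For the cells in this sum, Cauchy–Schwarz gives $\widehat s_I^2|I|\le1/|I|\le Z^{-2}\int_Is^2$. So the loss is at most $3\|s\|^2Z^{-2}$.

A union bound gives $\mathbb P(Z<t)\le n^6t^5$, so $\mathbb EZ^{-4}\le5n^6$. Conclude by Cauchy–Schwarz. ∎

Finally, when $s=1$, we have $\|\widehat s_m\|^2=1+\|\widehat s_m-1\|^2$. So every partition $m$, random or not, satisfies
$$\|\widetilde s_p-1\|^2\ge\|\widehat s_m-1\|^2-\frac an\widehat V(m).\tag{9}$$

### 6.3 Theorem 3.1

The two conditions on $p$ are equivalent to $a\to\infty$ and $a/n\to0$. By Proposition 2.1, $\widehat m$ has at most $2n/a+1$ cells.

**Sufficiency.** Call $I$ *thin* if $\mu_I<\sqrt a$ and $N_I\le a/2$. Let $M(y)$ be the supremum of $|x_I-1|$ over the non-thin intervals containing $y$. The first step is to show that $\sup_y\mathbb EM(y)^2\to0$.

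All intervals $I\ni y$ with $\mu_I\le t$ lie in one interval $J_t$ with $\mu_{J_t}\le2t$. Condition on $N_{J_t}$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality. This gives
$$\mathbb E\sup_{I\subset J_t}(N_I-\mu_I)^2\le Ct .$$
Summing over dyadic ranges of $\mu_I$, the intervals with $\mu_I\ge\sqrt a$ contribute at most $C/\sqrt a$ to $\mathbb EM(y)^2$. The other non-thin intervals contribute at most
$$\sum_{t=2^{-j}\sqrt a,\ j\ge0}\frac4{t^2}\,\mathbb E\big[N_{J_t}^2\mathbf 1_{N_{J_t}>a/2}\big]\le32\sum_{k>a/2}\frac{k^2(2\sqrt a)^{k-2}}{k!}\longrightarrow0 .$$

Let $U$ be the union of the thin cells of $\widehat m$. Since $s_I^2|I|\le\int_Is^2$,
$$\int_{U^c}(\widetilde s_p-s_{\widehat m})^2\le\int s^2M^2=o_{\mathbb P}(1).$$
Also $P(U)\le(2n/a+1)\sqrt a/n\to0$. Hence $\int_Us_{\widehat m}^2\le\int_Us\,dP\to0$.

A thin cell contributes at least $\widehat s_I^2|I|$ to (1). Therefore
$$\mathrm{crit}_a(\widehat m)\ge\int_U\widetilde s_p^{\,2}-\int_{U^c}\widetilde s_p^{\,2}\ge\int_U\widetilde s_p^{\,2}-\|s_{\widehat m}\|^2-o_{\mathbb P}(1).$$
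For each fixed $m$, $\mathrm{crit}_a(m)\to-\|s_m\|^2$. So $\mathrm{crit}_a(\widehat m)\le-\|s\|^2+o_{\mathbb P}(1)$. It follows that $\int_U\widetilde s_p^{\,2}+\|s-s_{\widehat m}\|^2=o_{\mathbb P}(1)$, and together these bounds prove consistency.

**Necessity.** If $a/n$ stays away from zero along a subsequence, the number of cells is bounded. Consistency then fails for $s(y)=2y$.

Suppose instead that $a\le a_0$ along a subsequence. Take $s=1$, $\lambda>4a_0$, and the regular partition with $\lfloor n/\lambda\rfloor$ cells. Let $D$ be its number of empty cells, and merge each maximal run of nonempty cells. By (9),
$$\|\widetilde s_p-1\|^2\ge\frac{D\lambda}n-\frac{a_0}n\Big(3(D+1)+\sum_I(\widehat s_I-3)_+\Big),$$
where the sum runs over the regular cells.

By negative association and Chebyshev's inequality, the right-hand side converges in probability to
$$e^{-\lambda}-\frac{a_0}\lambda\big(3e^{-\lambda}+\mathbb E(N/\lambda-3)_+\big),\qquad N\sim\mathrm{Poisson}(\lambda).$$
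The expectation is at most $\int_3^\infty e^{-\lambda h(x)}dx\le e^{-\lambda}$. So the limit is positive. ∎

### 6.4 Theorem 3.2

**Proof of (i).** Choose $\kappa_c<b<b'<\kappa'<\kappa$, so that $a\ge\kappa'L$ for large $n$. Choose $\epsilon\in(0,1/2)$ such that
$$\kappa'':=b'\frac{(1+\epsilon)^3}{1-\epsilon}\le\kappa'-4\epsilon .$$
Take $\eta$ as in Lemma 6.2, with $\delta\le\epsilon$, and work on $\Omega(\eta)$. All constants below depend only on $\kappa$.

Fix $m\in\mathcal M$. For a cell $J\in m$ and an interval $I\subset J$, write
$$c=s_J,\qquad B_I=(s_I-c)^2|I|\le\int_I(s-c)^2,\qquad\Delta_J=\frac Lnc+\int_J(s-c)^2 .$$

*Step 1: the cells of $\widehat m$ contained in $J$.* For non-tiny $I\subset J$, (7) gives $1/s_I\le Cn|I|/L$. Hence
$$\frac Ln|s_I-c|\le\frac Ln\Big(\epsilon s_I+\frac{(s_I-c)^2}{4\epsilon s_I}\Big)\le\epsilon\frac Lns_I+CB_I.\tag{10}$$

The $k$ cells of $\widehat m$ contained in $J$ form an admissible string. Multiply (8), with $\tau=1$, by $cL/n$. By (7), $x_I$ and $e_I$ are bounded, so (10) allows $c$ to be replaced by $s_I$:
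$$(1-\epsilon)\sum\nolimits^*(\widehat s_I-s_I)^2|I|\le(1+\epsilon)b'\frac Ln\sum\nolimits^*\widehat s_I-3\delta kc\frac Ln+C\Delta_J .$$

For a tiny cell, distinguish the cases $s_I\le2c$ and $s_I>2c$. This gives
$$(\widehat s_I-s_I)^2|I|\le(\widehat s_I^2+s_I^2)|I|\le\delta\frac Ln(\widehat s_I+2c)+4B_I .$$
Add these bounds, and use $(\widehat s_I-c)^2\le(1+\epsilon)(\widehat s_I-s_I)^2+(1+1/\epsilon)(s_I-c)^2$. The result is
$$(1+\epsilon)\sum_{I\in\widehat m,\,I\subset J}(\widehat s_I-c)^2|I|\le\kappa''\frac Ln\sum_{I\in\widehat m,\,I\subset J}\widehat s_I+C\Delta_J.\tag{11}$$

*Step 2: comparison with $m$.* Optimality gives
$$\mathrm{crit}_a(\widehat m)\le\mathrm{crit}_a(m)\le\|s_m\|^2-2P_ns_m+\frac an\widehat V(m).$$
Split this over the pieces $H=I\cap J$, where $I\in\widehat m$ and $J\in m$. Pieces of length zero are almost surely empty of observations and can be ignored. With $v=\widehat s_I$, it becomes
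$$\epsilon\|\widetilde s_p-s_m\|^2+\frac an\widehat V(\widehat m)\le\sum_H\Gamma_H+\frac an\widehat V(m),\tag{12}$$
where
$$\Gamma_H=\big[2(v-c)(\widehat s_H-c)-(1-\epsilon)(v-c)^2\big]|H|\le2(\widehat s_H-c)^2|H| .$$

There are three kinds of pieces.

- If $H=I$, then $\Gamma_H=(1+\epsilon)(\widehat s_I-c)^2|I|$, and (11) applies.
- The pieces with $H=J\ne I$ contribute at most $2\|\widehat s_m-s_m\|^2$ in total.
- Each $I$ and each $J$ contains at most two remaining pieces. If such an $H$ is not tiny, (7) and (10) give $\Gamma_H\le4\frac Lns_He_H+4B_H\le C\Delta_J$. If it is tiny, then $|\nu_n(H)|\le\delta L/n$, so $\Gamma_H\le2\delta\frac Ln(v+c)+2B_H$.

On the right of (12), the total coefficient of $\widehat V(\widehat m)$ is at most $(\kappa''+4\delta)L/n\le a/n$. Therefore
$$\epsilon\|\widetilde s_p-s_m\|^2\le C\Big(\|s-s_m\|^2+\frac LnV_m\Big)+2\|\widehat s_m-s_m\|^2+\frac an\widehat V(m).$$

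Take expectations, using $\mathbb E\widehat V(m)=V_m$, $\mathbb E\|\widehat s_m-s_m\|^2\le V_m/n$ and $L/n\le a/n\le2/(n-p)$. Lemma 6.4 covers the complement of $\Omega(\eta)$, because $\|s\|^2\le\|s-s_m\|^2+V_m$. This proves (4).

**Proof of (ii).** Let $x=\xi(\kappa_c)$, so that $g(x)=\kappa_c(1+x)$. Fix $\tau'\in(\kappa/\kappa_c,\tau)$, and put $D=\lfloor n^{1-\tau}/3\rfloor$.

Divide $[0,1]$ into $2D+1$ equal windows. By Lemma 6.3, with probability tending to one, each even-numbered window contains a dip. Let $m$ consist of these $D$ dips and the $D+1$ remaining intervals. By (5), the latter have heights $1+o(1)$.

Since $a\le1+\kappa L$, (9) gives
$$\|\widetilde s_p-1\|^2\ge\frac{DL}n(1+x)\big(\tau'\kappa_c-\kappa-o(1)\big),$$
which exceeds $n^{-\tau}$ for large $n$. ∎

### 6.5 Theorem 4.1 and Corollary 4.2

Put $\ell=(L/n)^{1/3}$. For a partition $m$, define
$$B=\frac{\|s-s_m\|^2}{\ell^2},\qquad W=\frac{\|\widehat s_m-s_m\|^2}{\ell^2}=\ell\sum s_Ie_I,\qquad Y=\ell\,\widehat V(m)=\ell\sum s_Ix_I .$$
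The normalized loss is $B+W$, and
$$\frac{\mathrm{crit}_a(m)+\|s\|^2+2\nu_n(s)}{\ell^2}=B-W+\frac aLY-\frac{2\nu_n(s_m-s)}{\ell^2}.\tag{13}$$

For $\alpha>0$ and $b>\kappa_c$, let
$$\Phi(\alpha,b)=\alpha^{1/3}\big(\Psi(b)/2\big)^{2/3}A(s).$$
It arises from the identity
$$\inf_{r>0}\Big\{\frac{\alpha s'^2r^2}{12}+\frac{\psi s}r\Big\}=\alpha^{1/3}\Big(\frac{3\psi|ss'|}4\Big)^{2/3},\qquad\psi>0.\tag{14}$$

Steps 1 to 3 use events whose complements have probability $O(n^{-9})$ for fixed parameters. By monotonicity and continuity, countably many parameter values suffice. A diagonal argument gives events $\Omega_n$ with $\mathbb P(\Omega_n^c)\le n^{-8}$, on which each of these events holds for all large $n$. All limits below are taken along an arbitrary sequence of samples in $\Omega_n$. Constants may depend on $s$.

**Step 1: the linear term.** *Uniformly in $m$, $|\nu_n(s_m-s)|=o(\ell^2)(1+B)$.*

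Let $G$ be the regular partition with $D=\lceil\sqrt L/\ell\rceil$ cells, and let $\Pi$ be the projection onto its step functions. Put $f=s_m-s$.

The unit sphere of this space has a $1/2$-net with at most $5^D$ elements. Each element has variance at most $\|s\|_\infty$ under $P$, and sup-norm at most $\sqrt D$. Apply Bernstein's inequality at level $e^{-2D}$, noting that $D^2\le n$. Outside an event of probability $(5e^{-2})^D$, this gives $\|\widehat s_G-s_G\|\le C\sqrt{D/n}$. Hence
$$|\nu_n(\Pi f)|\le\|f\|\,\|\widehat s_G-s_G\|\le CL^{-1/4}\ell^2\sqrt B .$$

The total variation of $f$ is at most $2\int|s'|$, and $f-\Pi f$ has mean zero on each cell of $G$. Integration by parts on each cell, together with (5), gives
$$|\nu_n(f-\Pi f)|\le C\sup_{|I|\le1/D}|\nu_n(I)|\le CL^{-1/4}\ell^2 .$$

**Step 2: lower bound.** *For $\alpha>0$ and $b>\kappa_c$, uniformly over admissible $m$,*
$$\alpha B-W+\tfrac23bY\ge\Phi(\alpha,b)-o(1).\tag{15}$$

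Take $b_1\in(\kappa_c,b)$, and apply Lemma 6.2 to the pair $b>b_1$ with $\tau=2/3$. Put $\psi=\frac23\Psi(b_1)$. Set $\psi_I=\psi$ for long cells and $\psi_I=\delta$ for short ones.

Tiny cells satisfy $e_I\le\delta(1+x_I)$. So by (8), the numbers
$$w_I=\tfrac23bx_I-e_I-\psi_I$$
sum to at least $-CR_{2/3}$ over any string of cells of $m$.

For $z>0$, the cells with $s_I>z$ form some number $q(z)$ of maximal strings. This number satisfies $\int_0^\infty q(z)\,dz\le\|s\|_\infty+\int|s'|$. Hence
$$\sum_Is_Iw_I=\int_0^\infty\sum_{I:\,s_I>z}w_I\,dz\ge-CR_{2/3}.$$
Since $\ell R_{2/3}\to0$, the left side of (15) is at least $\int_0^1f_n-o(1)$, where
$$f_n(y)=\frac\alpha{\ell^2|I|}\int_I(s-s_I)^2+\frac{\ell\,\psi_Is_I}{|I|}\qquad(y\in I\in m).$$

Take any sequence of partitions, and a point $y$ with $s(y)s'(y)\ne0$. Along a subsequence on which $f_n(y)$ is bounded, the first term forces $|I|\to0$. The two terms then keep $r=|I|/\ell$ away from $0$ and $\infty$. So $I$ is long, and
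$$f_n(y)=\frac{\alpha s'(y)^2r^2}{12}+\frac{\psi s(y)}r+o(1).$$
Fatou's lemma and (14) give $\liminf\int f_n\ge\Phi(\alpha,b_1)$. Let $b_1\uparrow b$.

**Step 3: upper bound.** *For $b>\kappa_c$ and $\epsilon>0$, there are partitions with $B$ and $Y$ bounded such that*
$$B-W+\tfrac23bY\le\Phi(1,b)+\epsilon+o(1).\tag{16}$$

Let $x=\xi(b)$, $0<\tau'<2/3$ and $\psi=\frac23b(1+x)-\tau'g(x)$. Let $r$ be a positive continuous function on $[0,1]$. Choose deterministic points $0=y_0<\dots<y_q=1$ with $y_{j+1}-y_j\sim\ell r(y_j)$ uniformly in $j$.

For $0<j<q$, proceed as follows.

- If $s(y_j)\ge1/L$, the window $[y_j,y_j+\ell/L]$ has expected count $n^{2/3-o(1)}$. It contains a dip by Lemma 6.3. Cut at both ends of that dip.
- Otherwise, cut at $y_j$.

By (5), the cell that starts near $y_j$ and is not a dip has height $s(y_j)+o(1)$. Each dip contributes at most $\ell s_I(\frac23bx-\tau'g(x))$ to $-W+\frac23bY$. Riemann sums show that $B$ and $Y$ are bounded, and that
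$$B-W+\tfrac23bY\le\int_0^1\Big(\frac{s'^2r^2}{12}+\frac{\psi s}r\Big)+o(1).$$

Take $r^3=6\psi(s+\epsilon')/(s'^2+\epsilon')$. As $\tau'\uparrow2/3$, $\psi$ tends to $\frac23\Psi(b)$. So (16) follows from (14) for $\epsilon'$ small and $\tau'$ close to $2/3$.

**Step 4: the loss of the minimizer.** Suppose that $a/L\to\kappa\in(\frac23\kappa_c,\infty)$, and put $b=3\kappa/2$. Then $\widehat m(a)$ is admissible for large $n$. Evaluate $B$, $W$ and $Y$ at this partition. By (13) and Steps 1 and 3,
$$B-W+\tfrac23bY\le\Phi(1,b)+o(1)(1+B+Y).$$

Subtract (15) taken at $(1/2,b_1)$, where $\kappa_c<b_1<b$. This shows that $B$ and $Y$ are bounded, and then so is $W$.

Let $(B,W,Y)$ now denote any limit point. The affine function $(\alpha,b_1)\mapsto\alpha B-W+\frac23b_1Y$ lies above $\Phi$ and touches it at $(1,b)$. The two gradients must therefore agree at that point. Writing $\Phi=\Phi(1,b)$ and $\Psi=\Psi(b)$, and using $\Psi'=1+\xi$,
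$$B=\frac\Phi3,\qquad Y=\frac{(1+\xi)\Phi}\Psi,\qquad W=B+\tfrac23bY-\Phi=\frac{2g(\xi)\Phi}{3\Psi}.$$
Since $\Phi=\Psi\,(4\Psi)^{-1/3}A(s)$, this proves that
$$B\to\frac{\Psi\,A(s)}{3(4\Psi)^{1/3}},\qquad W\to\frac{2g(\xi)\,A(s)}{3(4\Psi)^{1/3}}.\tag{17}$$

**Step 5: the remaining values of $\kappa$.** Set
$$Q(a)=\ell^{-2}\big(\|\widehat s_{\widehat m(a)}\|^2-\|s\|^2-2\nu_n(s)\big).$$
By Proposition 2.1, $Q$ is nonincreasing. By Step 1, $Q=W-B+o(1)(1+B)$. So $|Q|\to\infty$ implies $B+W\to\infty$.

For fixed $b>\kappa_c$, (17) gives
$$Q(\tfrac23bL)\to\frac{2g(\xi(b))-\Psi(b)}{3(4\Psi(b))^{1/3}}\,A(s).$$
This limit tends to $+\infty$ as $b\downarrow\kappa_c$, and to $-\infty$ as $b\to\infty$. By monotonicity, $B+W\to\infty$ whenever $a/L\to\kappa\le\frac23\kappa_c$ or $a/L\to\infty$.

**Step 6: conclusion.** The sequences $a_{n,p}/L$ and $n/((n-p)L)$ have the same limit in $[0,\infty]$. So Steps 4 and 5 give the convergence in Theorem 4.1, uniformly on $\Omega_n$. Convergence of the expectation follows from Lemma 6.4 when the limit is finite, and is immediate otherwise.

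These steps allow $a$ to depend on the sample. Passing to subsequences along which $a/L$ converges, and using Lemma 2.2, gives
$$\ell^{-2}\min_{1\le q\le n-1}\|s-\widetilde s_q\|^2\longrightarrow K(\kappa^*)A(s)$$
uniformly on $\Omega_n$. Together with Theorem 4.1 and the uniqueness of $\kappa^*$, this proves Corollary 4.2. ∎
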